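\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\X}{\mathcal X}
\newcommand{\Xb}{\overline{\mathcal X}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\RP}{\mathcal R_P}
\newcommand{\Pb}{\mathcal P_b}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Ch}{\widehat C_n}
\newcommand{\Gs}{\Gamma_P^\star}
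\newcommand{\One}[1]{\mathbf 1\{#1\}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cov}{cvg}

\begin{document}
\title{Distribution-free predictive inference with instrumental variables,\\ without an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For outcomes missing not at random with an observed instrument, Lee, Dobriban and Tchetgen Tchetgen showed that an identification index decides whether valid prediction sets of finite length exist. Their characterization concerns oracle algorithms, which are given the law of the observed data. We give the characterization for algorithms that see only the sample and must have finite-sample coverage. The instrument propensity may be unknown, bounded below, or known. The threshold is a different quantity, the \emph{attainable index}, which can be strictly smaller even under overlap. Below the threshold, the least possible probability of returning an infinite set converges to a positive limit, which we determine. Above it, this probability decays exponentially, and one algorithm attains the optimal exponent and the optimal length at every distribution. At the threshold, under a regularity condition, it is asymptotic to a constant times $(n\log n)^{-1/2}$, and we find the constant throughout the critical window. With known propensity or discrete covariates, the optimal oracle length is attained without an oracle.
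\end{abstract}

\section{Introduction}

Suppose a survey records features $X$ for everyone it samples, but records the outcome $Y$ only for those who respond ($R=1$). We want a set $\Ch(X_{n+1})$ that contains the outcome of a new individual with probability at least $1-\alpha$. If response can depend on the outcome, the missing values could lie anywhere on the real line. An instrumental variable (IV), that is, an observed $Z$ with $Z\indep Y\mid X$, limits this freedom. Outcomes seen at one value of $Z$ must also occur at the other values.

\citet{ldt} quantify this gain by an identification index $\Gamma_P$. Their main theorem states that valid sets of finite expected length exist when $\Gamma_P>1-\alpha$ and do not exist when $\Gamma_P<1-\alpha$. The positive half is about algorithms that are handed the law of the observed data. Their doubly robust procedure covers only up to a nuisance error. Their exactly valid procedure needs the instrument propensity and has no optimality guarantee. This leaves open where, and how well, an exactly valid algorithm can perform from the sample alone.

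We answer this question. An oracle can use the IV condition at each value of $X$ separately, whereas a sample never contains a continuous feature value twice. As a result, the threshold moves. Sampling error also forces valid algorithms to return an infinite set from time to time, and we determine how rarely this can happen.

\paragraph{Notation}
Lebesgue measure is $\Leb$, and $\Rb=\R\cup\{\infty\}$ is the one-point compactification of $\R$, with $0\cdot\infty=0$. For a law $Q$ of $(X,Z,R,Y)$, the laws of $X$ and of $O=(X,Z,R,RY)$ are $Q_X$ and $Q_O$. The symbol $\mathbb P_Q$ refers to $n+1$ independent draws from $Q$ together with the algorithm's random seed. The norm of $L^2(P_O)$ is $\|\cdot\|$, and $\KL$ is the Kullback--Leibler divergence.

\subsection{Main contributions}

\paragraph{The threshold without an oracle}
We show that an attainable index $\Gs$ replaces $\Gamma_P$, and we express it through a convex program. It equals $\Gamma_P$ if the propensity is known or $X$ is discrete. If $X$ is nonatomic and only the IV condition is assumed, it equals the response rate. The program gives the value under every intermediate lower bound on the propensity.

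\paragraph{Sharp asymptotics in all three regimes}
We find the limit of the least probability of an infinite set below the threshold, its rate and constant at the threshold, and its exponent above the threshold (Corollary~\ref{cor:main}). Above the threshold we also find the optimal length.

\paragraph{Exactly valid algorithms that attain the limits}
A single algorithm attains the limit, the exponent and the length, with no smoothness, margin or nuisance-rate conditions. A second algorithm, valid everywhere but tuned to one distribution, attains the constant at the threshold.

\subsection{Related work}

The closest work is \citet{ldt}, from which we take the model and the device of sending unidentified mass to infinity. Their index builds on the density envelope of \citet{manski} and \citet{kitagawa}.

Using the hardness of conditional independence testing \citep{shah}, \citet{qiu} and \citet{yang} rule out nontrivial finite-sample prediction under unknown covariate shift. The collapse of our index to the response rate is an instance of the same phenomenon. \citet{tao} prove an impossibility result for individual treatment effects under overlap. Our Lemma~\ref{lem:transfer} uses a random mixture over fine cells, in the tradition of \citet{robins} and \citet{barber}; see \citet{tbr} for the general role of convex hulls. The relaxed model that results resembles the sensitivity models of \citet{masten} and \citet{diegert}. There the relaxation is chosen by the analyst, while here it is forced by finite-sample validity.

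Density level sets are the classical shortest prediction sets \citep{lei}. Finite-sample optimality is studied by \citet{tbr} under exchangeability and by \citet{li} under known covariate shift. \citet{liu} study shortest sets for interval-censored outcomes. Our exponent argument follows the universal testing method of \citet{hoeffding}. Near the threshold we combine dual certificates for partially identified quantities, as in \citet{ji}, with a betting product, as in \citet{wsr}. We have not found the $(n\log n)^{-1/2}$ law in earlier work, even without an instrument.

\section{Problem setting}

The data $(X_i,Z_i,R_i,Y_i)$, $i\le n+1$, are i.i.d.\ in $\X\times\Z\times\{0,1\}\times\R$, where $\X$ is standard Borel and $\Z=\{1,\dots,K\}$. We observe $O_1,\dots,O_n$ and $X_{n+1}$. As in \citet{ldt}, we evaluate performance at a law $P$ under which $Y\mid X=x$ has a Lebesgue density $f_x$. Coverage is required also under laws without densities.

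Let $\kappa_{z,x}=P(Z=z\mid X=x)$ and $\pi_{z,x}=P(R=1\mid Z=z,X=x)$. Let $q_{z,x}$ be the density of $P(R=1,Y\in\cdot\mid Z=z,X=x)$, with $q_{z,x}=0$ if $\kappa_{z,x}=0$. The identification index is defined by
\[
i_{P,x}(y)=\max_z q_{z,x}(y),\qquad \gamma_P(x)=\int i_{P,x}(y)\,dy,\qquad \Gamma_P=\E_P\gamma_P(X).
\]
Corollary~3.5 of \citet{ldt} considers algorithms that receive $P_O$ and cover under every IV law. Their least expected length at $P$ is infinite if $\Gamma_P<1-\alpha$, equals $\E_P\Leb\{i_{P,X}>0\}$ if $\Gamma_P=1-\alpha$, and is finite if $\Gamma_P>1-\alpha$.

\subsection{Distribution-free predictive inference from the sample alone}

We describe prior knowledge of the propensity by a known Borel \emph{floor} $b:\X\to[0,1]^K$ with $\sum_zb_z\le1$. Let
\[
\Pb=\{P:\ Z\indep Y\mid X,\ \text{ and }\kappa_{z,X}\ge b_z(X)\text{ a.s. for all }z\}.
\]
The choice $b\equiv0$ is the model of Definition~2.2 in \citet{ldt}. A positive constant gives an overlap condition, and $\sum_zb_z\equiv1$ means that the propensity is known.

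\begin{definition}
The class $\Omega_{n,\alpha}$ consists of the randomized algorithms $\A$ that map $O_1,\dots,O_n$ to a set-valued function $\Ch$ and satisfy $\mathbb P_Q\{Y_{n+1}\in\Ch(X_{n+1})\}\ge1-\alpha$ for every $Q\in\Pb$.
\end{definition}

We require $\One{y\in\Ch(x)}$ to be universally measurable in all its arguments jointly. Let $\Ev=\{\Leb(\Ch(X_{n+1}))=\infty\}$, and put
\[
p(\A,P)=\mathbb P_P(\Ev),\qquad L(\A,P)=\E_P\big[\Leb(\Ch(X_{n+1}));\Ev^c\big],\qquad p^*_{n,\alpha}(P)=\inf_{\A\in\Omega_{n,\alpha}}p(\A,P).
\]
The first quantity is the population version of the column $p_{\inf}$ in the experiments of \citet{ldt}. We have to separate it from the length. Indeed, for $b\equiv0$, Theorem~\ref{thm:impos}(iii) shows that every valid algorithm has infinite expected length as soon as $P(R=0)>0$.

\section{Possibility of finite-sample inference with IV}

\subsection{Overview}

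Fix $b$ and $P\in\Pb$. We first show that validity over $\Pb$ implies validity over a larger model. The worst case in that model defines the attainable index. We then state lower bounds and matching upper bounds. All proofs are in the appendices.

\subsection{Attainable index}

Let $\Q$ be the set of laws $Q$ of $(X,Z,R,Y)$, with $Y\in\Rb$, such that
\begin{itemize}
\item[(Q1)] $Q(R=1,Y=\infty)=0$;
\item[(Q2)] $Q(Z=z\mid X,Y)\ge b_z(X)$ almost surely, for every $z$;
\item[(Q3)] $Z\indep Y\mid X=x$ for every atom $x$ of $Q_X$.
\end{itemize}
Clearly $\Pb\subset\Q$. The point $\infty$ belongs to no prediction set.

\begin{lemma}\label{lem:transfer}
If $\A\in\Omega_{n,\alpha}$ and $Q\in\Q$, then $\mathbb P_Q\{Y_{n+1}\notin\Ch(X_{n+1}),\ \Ev^c\}\le\alpha$. In particular,
\begin{equation}\label{eq:key}
\mathbb P_Q\{Y_{n+1}=\infty,\ \Ev\}\ge Q(Y=\infty)-\alpha .
\end{equation}
\end{lemma}

\begin{definition}[Attainable index]
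With $\Q_P=\{Q\in\Q:Q_O=P_O\}$, set
\[
\Gs=\min_{Q\in\Q_P}Q(Y\ne\infty).
\]
\end{definition}

Appendix~\ref{app:compact} shows that a minimizer $Q^\star$ exists. Write
\[
\gamma_P^\star(x)=Q^\star(Y\ne\infty\mid X=x),\qquad \vartheta(x)=1-\gamma^\star_P(x),\qquad \theta=1-\Gs .
\]
Pasting two members of $\Q_P$ along a Borel subset of $\X$ gives another member. Hence
\begin{equation}\label{eq:paste}
Q(Y=\infty\mid X)\le\vartheta(X)\quad\text{a.s., for every }Q\in\Q_P.
\end{equation}

Define the \emph{effective floor} by $\beta_z(x)=\kappa_{z,x}$ at the atoms of $P_X$, and $\beta_z(x)=b_z(x)$ elsewhere. Let $\RP$ be the convex set of laws that satisfy (Q1) and satisfy (Q2) with $\beta$ in place of $b$. At an atom, $\beta$ sums to one, so this version of (Q2) forces $Z\indep Y$ there. Thus every $Q\in\RP$ with $Q_O\ll P_O$ lies in $\Q$, and $\Q_P=\{Q\in\RP:Q_O=P_O\}$.

\begin{proposition}\label{prop:index}
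Let $g_{z,x}=\kappa_{z,x}q_{z,x}$. For $P_X$-almost every $x$, the following hold.
\begin{itemize}
\item[(a)] The number $\gamma^\star_P(x)$ is the infimum of $\int f$ over integrable $f\ge0$ that satisfy
\begin{equation}\label{eq:program}
\sum_z\max\{g_{z,x},\beta_z(x)f\}\le f\ \text{ a.e.},\qquad \int(g_{z,x}-\beta_z(x)f)_+\le\kappa_{z,x}-\beta_z(x)\ \text{ for all }z.
\end{equation}
\item[(b)] We have $P(R=1\mid X=x)\le\gamma^\star_P(x)\le\gamma_P(x)$. Equality holds on the left if $\beta(x)=0$, and on the right if $\beta(x)=\kappa_{\cdot,x}$.
\item[(c)] If $\beta_z(x)<\kappa_{z,x}$ and $\pi_{z,x}<1$ for all $z$, and the $q_{z,x}$ are not all equal a.e., then $\gamma_P^\star(x)<\gamma_P(x)$.
\end{itemize}
\end{proposition}

By (c), with nonatomic $X$ and a floor that has slack, the two indices differ for every relevant instrument without a perfectly responding level.

\begin{example}
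Let $X$ be nonatomic, $K=2$, $\kappa\equiv1/2$ and $b_z\equiv b\le1/2$. Let the response probabilities be $0.95$ and $0.55$, whatever the value of $(x,y)$. Then
\[
\Gamma_P=0.95,\qquad \Gs=\max\{0.75,\ 1-0.025/b\}.
\]
Indeed, the two constraints in \eqref{eq:program} give the two lower bounds, and their maximum times $f_x$ is feasible. At $\alpha=0.1$ an oracle always succeeds, but $\Gs\ge1-\alpha$ only when $b\ge1/4$. For $b\le0.1$, the next theorem shows that every valid algorithm returns an infinite set with probability at least $0.6$, at every sample size.
\end{example}

\subsection{An impossibility result}

For a universally measurable inclusion probability $c:\X\times\Rb\to[0,1]$, let
\[
|c|=\E_P\int_\R c(X,y)\,dy,\qquad \cov(c)=\inf_{Q\in\Q_P}\E_Qc(X,Y).
\]
Our bounds involve three quantities:
\begin{align*}
u_P&=\inf\big\{\E_P\phi(X):\ \phi:\X\to[0,1],\ \E_P[(1-\phi(X))\vartheta(X)]\le\alpha\big\},\\
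\ell_P(t)&=\inf\big\{|c|:\ c(\cdot,\infty)=0,\ \cov(c)\ge t\big\},\\
I_P&=\inf\big\{\KL(Q_O\,\|\,P_O):\ Q\in\Q,\ Q(Y=\infty)\ge\alpha\big\}.
\end{align*}
Note that $u_P\ge1-\alpha-\Gs$, and that $u_P=0$ when $\Gs\ge1-\alpha$.

\begin{theorem}\label{thm:impos}
\begin{itemize}
\item[(i)] Every $\A\in\Omega_{n,\alpha}$ has $p(\A,P)\ge u_P$ and $L(\A,P)\ge\ell_P(1-\alpha-p(\A,P))$.
\item[(ii)] We have $\liminf_n n^{-1}\log p^*_{n,\alpha}(P)\ge-I_P$.
\item[(iii)] If $b\equiv0$, then $p^*_{n,\alpha}(P)\ge(1-\alpha)P(R=0)^{n+1}$.
\end{itemize}
\end{theorem}

\subsection{The regime where inference is possible}

One algorithm, which does not depend on $P$, matches the bounds in (i) and (ii).

\begin{theorem}\label{thm:adaptive}
Let $\A_n$ be Algorithm~\ref{alg:adaptive}. Then $\A_n\in\Omega_{n,\alpha}$ for every $n$, and $p(\A_n,P)\to u_P$ for every $P\in\Pb$. If $\Gs>1-\alpha$, then $I_P\in(0,\infty]$ and
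\[
\frac1n\log p(\A_n,P)\to-I_P,\qquad L(\A_n,P)\to\ell_P(1-\alpha)<\infty .
\]
\end{theorem}

The next result compares this length with that of an oracle.

\begin{proposition}\label{prop:oracle}
The least expected length at $P$ of a valid oracle algorithm is
\begin{equation}\label{eq:oracle}
\inf\Big\{|c|:\ \E_P\int c(X,y)\,i_{P,X}(y)\,dy\ge1-\alpha\Big\}.
\end{equation}
If the propensity is known or $P_X$ is discrete, then $\Gs=\Gamma_P$ and \eqref{eq:oracle} equals $\ell_P(1-\alpha)$.
\end{proposition}

\subsection{The boundary case}

Near $\Gs=1-\alpha$, two local quantities matter. The first is $\rho_P=\operatorname{ess\,sup}\vartheta(X)$. The second is the fastest rate at which the unidentified mass can grow when $P_O$ is perturbed:
\[
\sigma_P=\sup\Big\{\frac{Q(Y=\infty)-\theta}{\|h-1\|}:\ Q\in\RP,\ Q_O=hP_O,\ h\text{ bounded},\ \|h-1\|>0\Big\}.
\]

\begin{assumption}\label{asm:reg}
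Either $b\equiv0$ or $\inf_{z,x}b_z(x)>0$. Moreover, the set $\X_0$ of atoms $x$ of $P_X$ with $\sum_zb_z(x)<1$ is finite.
\end{assumption}

\begin{theorem}\label{thm:boundary}
Suppose Assumption~\ref{asm:reg} holds and $0<\Gs<1$. Then $\sqrt{\theta(1-\theta)}\le\sigma_P<\infty$. For any $\tau\in\R$ and $\alpha_n=\theta+\tau\sigma_P/\sqrt{n\log n}$,
\[
\lim_{n\to\infty}\sqrt{n\log n}\;p^*_{n,\alpha_n}(P)=\frac{\sigma_P}{\rho_P}\cdot
\begin{cases}e^{-1-\tau},&\tau\ge-1,\\ -\tau,&\tau<-1.\end{cases}
\]
\end{theorem}

The constant is explicit in the two extreme cases. Call a probability vector $a(x,y)$ on $\Z$ an \emph{optimal randomized policy} if it is supported on the levels with $\kappa_{z,x}>0$ that maximize $q_{z,x}(y)$. For such a policy, put
\[
\psi_a(O)=1-\gamma_P(X)-\frac{R\,a_Z(X,Y)-\E_P[R\,a_Z(X,Y)\mid X,Z]}{\kappa_{Z,X}} .
\]

\begin{proposition}\label{prop:sigma}
Assume the conditions of Theorem~\ref{thm:boundary}. If $b\equiv0$ and $P_X$ is nonatomic, then $\sigma_P^2=\theta(1-\theta)$. If the propensity is known or $P_X$ has finite support, then $\sigma_P^2=\min_a\Var_P\psi_a$, where $a$ ranges over optimal randomized policies.
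\end{proposition}

For deterministic $a$, the function $\psi_a$ is the uncentered influence function of \citet{ldt} at an infinite score threshold. They show that pathwise differentiability can fail when instrument levels tie. Theorem~\ref{thm:boundary} covers ties, which should be broken so as to minimize the variance. In the first case of the proposition, the conformal rule in their Appendix~F returns $\R$ with probability tending to $1/2$ at the boundary. The optimal probability tends to zero faster than $n^{-1/2}$.

\subsection{A complete characterization}

Theorems~\ref{thm:impos}, \ref{thm:adaptive} and~\ref{thm:boundary} give the counterpart of the oracle trichotomy.

\begin{corollary}\label{cor:main}
For every floor $b$ and every $P\in\Pb$, as $n\to\infty$,
\[
p^*_{n,\alpha}(P)=
\begin{cases}
u_P+o(1),\ \text{ with }u_P>0,&\text{if }\Gs<1-\alpha,\\[1ex]
\dfrac{(1+o(1))\,\sigma_P}{e\,\rho_P\sqrt{n\log n}},&\text{if }\Gs=1-\alpha,\\[2.5ex]
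\exp\{-n(I_P+o(1))\},\ \text{ with }I_P>0,&\text{if }\Gs>1-\alpha.
\end{cases}
\]
Only the middle line uses Assumption~\ref{asm:reg}; without it, $p^*_{n,\alpha}(P)$ still tends to zero there. In the last line, $I_P=\infty$ means superexponential decay, and $\ell_P(1-\alpha)$ is the least limiting length among valid algorithms with $p(\A_n,P)\to0$.
\end{corollary}

\section{Methodology}

\subsection{An algorithm that adapts to every distribution}\label{sec:adaptive}

Fix a Borel injection $\iota:\X\to[0,1]$, and identify $x$ with $(\iota(x),b(x))\in\Xb=[0,1]^{K+1}$. Then $b$ is continuous on $\Xb$, and $O\in\R^{K+4}$. A \emph{box} is a product of intervals, which may be single points or unbounded. Let $d(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, with the supremum over boxes, and let $\widehat P_n$ be the empirical law of $O_1,\dots,O_n$. Put $\delta_n=\alpha/(n+1)$, and define $\eps_n\to0$ by
\[
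8(n+1)^{2K+8}\exp(-n\eps_n^2/32)=\delta_n .
\]
Boxes cut at most $(n+1)^{2K+8}$ subsets out of $n$ points. The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl} therefore gives, for every law $Q$,
\begin{equation}\label{eq:vc}
\mathbb P_Q\{d(\widehat P_n,Q_O)>\eps_n\}\le\delta_n .
\end{equation}

Next we fix a countable list of continuous \emph{candidates} $c:\Xb\times\Rb\to[0,1]$. For each positive integer $T$, include a countable uniformly dense subset of those that do not depend on $y$ for $|y|\ge T$. Do the same for those that vanish for $|y|\ge T$, and include $\chi_T(y)=\min\{1,(T+1-|y|)_+\}$. Enumerate the list, with repetitions, so that $c_1\equiv1$ and $c_j(x,y)=c_j(x,\infty)$ for $|y|\ge j$. A candidate is \emph{finite} if $c(\cdot,\infty)\equiv0$.

\begin{algorithm}[ht]
\caption{Adaptive predictive inference with IV}\label{alg:adaptive}
\KwIn{Data $O_1,\dots,O_n$, test input $X_{n+1}$, floor $b$, level $\alpha$.}
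For $j\le N=\lceil n^{1/4}\rceil$, accept $c_j$ if $\E_Qc_j(X,Y)\ge1-\alpha+\delta_n$ for every $Q\in\Pb$ with $d(Q_O,\widehat P_n)\le\eps_n$.

If some finite candidate is accepted, let $\hat c$ minimize $\frac1n\sum_i\int c(X_i,y)\,dy$ among accepted finite candidates.

Otherwise, let $\hat c$ minimize $\frac1n\sum_ic(X_i,\infty)$ among accepted candidates.

\Return $\Ch(X_{n+1})=\{y\in\R:\hat c(X_{n+1},y)>U\}$, where $U\sim\operatorname{Unif}(0,1)$.
\end{algorithm}

Ties go to the smallest index, and $c_1$ is always accepted. The set $\Pb$ is Borel, since conditional probabilities are limits along fixed finite partitions of $\X$. Rejection events are thus projections of Borel sets, so the algorithm is universally measurable.

\subsection{Betting near the boundary}\label{sec:betting}

The margin $\eps_n$ is too wide in the critical window. There we use the following statistic.

\begin{lemma}\label{lem:cert}
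Under the conditions of Theorem~\ref{thm:boundary}, we have $\sqrt{\theta(1-\theta)}\le\sigma_P<\infty$. Moreover, there is a bounded Borel function $W(O)$ such that
\begin{itemize}
\item[(i)] $\E_Q[W\mid X,Y]\ge\One{Y=\infty}$ almost surely, for every $Q\in\RP$;
\item[(ii)] $\E_P[W\mid X]=\vartheta(X)$ and $\Var_PW=\sigma_P^2$;
\item[(iii)] for $x\in\X_0$, $\E_P[W\mid X=x,Z=z]=\vartheta(x)$ if $\kappa_{z,x}>0$, and $W(x,z,\cdot,\cdot)\equiv\vartheta(x)$ otherwise.
\end{itemize}
\end{lemma}

Fix $\eta,\zeta\in(0,1)$. Let $A=\{x:\vartheta(x)>(1-\eta)\rho_P\}$, and set
\[
\mu=(1-\eta)\rho_PP_X(A),\qquad \lambda=\frac{\zeta}{\sigma_P}\sqrt{\frac{\log n}{n}},\qquad \omega_n=\frac{(1+\eta)e^{-1-\zeta\tau}}{\mu n\lambda}.
\]
Let $\mathcal G$ consist of $W$, $W^2$ and $W\One{X\in A}$, together with $\One{X=x,Z=z}$ and $W\One{X=x,Z=z}$ for $x\in\X_0$ and $z\in\Z$. This family is finite and bounded. By Hoeffding's inequality there is $r_n=C\sqrt{\log n/n}$ such that, under any law, all empirical means over $\mathcal G$ are within $r_n$ of their expectations with probability at least $1-1/n$. Choose $T_n$ with $P(|Y|>T_n)\le n^{-2}$.

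\begin{algorithm}[ht]
\caption{Predictive inference near the boundary}\label{alg:betting}
Recode each response with $|Y_i|>T_n$ as missing, and call the resulting data $O_1',\dots,O_n'$.

If the empirical mean of some function in $\mathcal G$ over these data is more than $r_n$ from its mean under $P_O$, return $\R$.

Otherwise, if $X_{n+1}\in A$, return $\R$ with probability $\Psi=\min\big\{1,\ \omega_n\prod_{i=1}^n\big(1+\lambda(W(O_i')-\theta)\big)\big\}$.

In all remaining cases, return $[-T_n,T_n]$.
\end{algorithm}

Here $P$ is a fixed design choice, which may be wrong. We prove that, for all large $n$, the algorithm covers under every law in $\Pb$. For the remaining $n$ one returns $\R$.

\section{Discussion}

Without an oracle, informative prediction is governed by $\Gs$. With continuous features, knowing how the instrument was assigned can decide whether a finite set is available, although such knowledge leaves $\Gamma_P$ unchanged.

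Our algorithms establish what is statistically possible, and they have limitations. Algorithm~\ref{alg:adaptive} is not designed for efficient computation, and its convergence is pointwise in $P$. The infimum in Theorem~\ref{thm:boundary} is taken separately at each $P$, as in the oracle characterization. We do not know whether one algorithm can attain that constant over a large nonparametric class. The boundary rate without Assumption~\ref{asm:reg} is also open.

\begin{thebibliography}{99}\small
\bibitem[Barber(2020)]{barber} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14, 2020.
\bibitem[Bertsekas and Shreve(1978)]{bs} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem[Billingsley(1999)]{bill} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.
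\bibitem[Devroye et~al.(1996)]{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Diegert et~al.(2026)]{diegert} P.~Diegert, M.~A. Masten, and A.~Poirier. Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604, 2026.
\bibitem[Hoeffding(1965)]{hoeffding} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Ji et~al.(2023)]{ji} W.~Ji, L.~Lei, and A.~Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
\bibitem[Kitagawa(2021)]{kitagawa} T.~Kitagawa. The identification region of the potential outcome distributions under instrument independence. \emph{J. Econometrics}, 225, 2021.
\bibitem[Lee et~al.(2026)]{ldt} Y.~Lee, E.~Dobriban, and E.~Tchetgen Tchetgen. Distribution-free predictive inference with instrumental variables. arXiv:2610.35605, 2026.
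\bibitem[Lei et~al.(2013)]{lei} J.~Lei, J.~Robins, and L.~Wasserman. Distribution-free prediction sets. \emph{J. Amer. Statist. Assoc.}, 108, 2013.
\bibitem[Li(2026)]{li} Z.~Li. Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866, 2026.
\bibitem[Liu et~al.(2025)]{liu} W.~Liu, \'A.~de Paula, and E.~Tamer. Prediction sets and conformal inference with interval outcomes. arXiv:2501.10117, 2025.
\bibitem[Manski(2003)]{manski} C.~F. Manski. \emph{Partial Identification of Probability Distributions}. Springer, 2003.
\bibitem[Masten and Poirier(2021)]{masten} M.~A. Masten and A.~Poirier. Salvaging falsified instrumental variable models. \emph{Econometrica}, 89, 2021.
\bibitem[Qiu et~al.(2023)]{qiu} H.~Qiu, E.~Dobriban, and E.~Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. \emph{J. R. Stat. Soc. B}, 85, 2023.
\bibitem[Robins and Ritov(1997)]{robins} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16, 1997.
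\bibitem[Shah and Peters(2020)]{shah} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Tao et~al.(2026)]{tao} C.~Tao, Z.~Zhou, and Y.~Yang. Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051, 2026.
\bibitem[Tibshirani et~al.(2026)]{tbr} R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.
\bibitem[Yang et~al.(2024)]{yang} Y.~Yang, A.~K. Kuchibhotla, and E.~Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. \emph{J. R. Stat. Soc. B}, 86, 2024.
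\end{thebibliography}

\appendix

\section{Additional details}

\subsection{Compactness of the relaxed model}\label{app:compact}

We use the embedding of Section~\ref{sec:adaptive}. Let $\mathcal B_P$ be the countable family of boxes whose finite endpoints are rational or are coordinates of atoms of $P_X$.

\begin{lemma}\label{lem:compact}
Let $\nu\ll P_O$ be a probability measure. Suppose $Q_k\in\Q$ and $(Q_k)_O(B)\to\nu(B)$ for all $B\in\mathcal B_P$. Then a subsequence converges weakly on $\Xb\times\Z\times\{0,1\}\times\Rb$ to some $Q\in\Q$ with $Q_O=\nu$.
\end{lemma}

\begin{proof}
The space is compact and metrizable, so a subsequence has a weak limit $Q$. The family $\mathcal B_P$ is closed under intersections, and every open set is a countable union of its members. Convergence on such a family implies weak convergence \citep[Theorem~2.2]{bill}. As the observation map is continuous, $Q_O=\nu$. This gives $Q(X\in\X)=1$ and (Q1).

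Condition (Q2) says that $\E_Q[\phi(X,Y)(\One{Z=z}-b_z(X))]\ge0$ for all continuous $\phi\ge0$. It therefore passes to the limit.

Let $x$ be an atom of $Q_X$. It is also an atom of $P_X$, so $Q_k(X=x)\to Q(X=x)>0$. For every closed set $F$, we have $\limsup_kQ_k(F\cap\{X=x\})\le Q(F\cap\{X=x\})$. Hence the conditional laws given $X=x$ converge weakly. Weak limits preserve independence, which gives (Q3).
\end{proof}

In particular, $\Q_P$ is weakly compact. It contains $P$, and $Q\mapsto Q(Y=\infty)$ is upper semicontinuous. So $Q^\star$ exists.

\subsection{Certificates: proof of Lemma~\ref{lem:cert}}\label{app:cert}

The law $Q^\star(\cdot\mid Y=\infty)$ is in $\RP$. Its observed density satisfies $h\le1/\theta$, so $\|h-1\|^2\le(1-\theta)/\theta$. Also $h\ne1$, since otherwise $\Gs=0$. Hence $\sigma_P\ge\sqrt{\theta(1-\theta)}$.

By Assumption~\ref{asm:reg}, the nonzero values of $\beta$ are at least some $b_0>0$. For $w\in\R^K$, let $N_x(w)$ be the minimum of $k^\top w$ over probability vectors $k\ge\beta(x)$. Explicitly,
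\[
N_x(w)=\beta(x)^\top w+\Big(1-\sum_z\beta_z(x)\Big)\min_zw_z .
\]
For a function $W(O)$, write $w_z(x)=W(x,z,0,0)$ and $v_z(x,y)=W(x,z,1,y)$. Call a bounded $W$ a \emph{certificate} if, for all $x$ and $y$,
\begin{equation}\label{eq:cert}
v(x,y)\le w(x),\qquad N_x(w(x))\ge1,\qquad N_x(v(x,y))\ge0 .
\end{equation}
Every certificate satisfies (i), because $W=w_Z(X)$ when $Y=\infty$ and $W\ge v_Z(X,Y)$ otherwise.

Call $W\in L^2(P_O)$ a \emph{weak certificate} if $\E_QW\ge Q(Y=\infty)$ for all $Q\in\RP$ with bounded density $dQ_O/dP_O$. Taking $Q$ to be $Q^\star$ conditioned on events determined by $X$ shows that such a $W$ has $\E_P[W\mid X]\ge\vartheta(X)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\text{every weak certificate with }\E_PW=\theta\text{ has }\Var_PW\ge\sigma_P^2 .
\end{equation}

\paragraph{Step 1: from weak certificates to certificates.}
Let $C_0=1+K/b_0$. We claim that every weak certificate $W$ yields a certificate $W'$ with $|W'|\le C_0$ and $\E_P[W'\mid X]\le\E_P[W\mid X]$. If $\E_PW=\theta$, we also claim that $\Var_PW'\le\Var_PW$.

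Fix a finite Borel version of $W$. Put $\Z_x=\{z:\beta_z(x)>0\}$ and $\bar g_{z,x}=P(Z=z,R=0\mid X=x)$. We split $\X$ into three sets.

\emph{Case 1: $\Z_x$ is empty.} Condition $P_O$ on any event of positive probability within this case, and set $Y=\infty$ when $R=0$. The resulting law is in $\RP$. Hence $W\ge1-R$ almost surely on this set. Take $W'=1-R$.

\emph{Case 2: $\bar g_{z,x}=0$ for some $z\in\Z_x$.} With the first such $z$, take $W'=\One{Z=z}(1-R)/\beta_z(x)$. This satisfies \eqref{eq:cert}. Its conditional mean and variance under $P$ are zero.

\emph{Case 3: all other $x$.} By Assumption~\ref{asm:reg}, either $\Z_x=\Z$ or $\beta(x)$ sums to one. So levels outside $\Z_x$ have probability zero and do not affect $N_x$. We set $W'=0$ on them and ignore them from now on.

First replace $v_z$ by $\min\{v_z,w_z\}$ where $g_{z,x}(y)>0$, and by $w_z$ elsewhere. Almost surely, this does not increase $W$. We check that \eqref{eq:cert} now holds almost everywhere.

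Suppose $N_x(w)<1$ on a set of positive $P_X$-measure. Shrink the set so that all $\bar g_{z,x}$ are bounded away from zero on it. Draw $X$ from $P_X$ restricted to this set, draw $Z$ from a vector attaining $N_X(w)$, and put $R=0$ and $Y=\infty$. This law is in $\RP$, has bounded observed density, and has $\E_QW<1$. This is a contradiction.

Suppose $N_x(v)<0$ on a set of positive $P_X\times\Leb$ measure. Shrink it so that $y$ is bounded, and so that all $\bar g_{z,x}$ and all nonzero $g_{z,x}(y)$ are bounded away from zero. Draw $(X,Y)$ from $P_X\times\Leb$ normalized on this set. Draw $Z$ from a vector attaining $N_X(v)$, and put $R=\One{v_Z<w_Z}$. This law is also in $\RP$ with bounded observed density. Under it the original $W$ equals $v_Z(X,Y)$, so $\E_QW<0$, again a contradiction.

Set $v=w$ on the exceptional null set of pairs $(x,y)$, and $W\equiv1$ on the exceptional null set of $x$. Now \eqref{eq:cert} holds everywhere in this case.

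Next divide $(w,v)$ by $N_x(w)\ge1$. The conditional mean is nonnegative by \eqref{eq:cert}, so neither it nor the conditional variance increases. After this step,
\[
0\le N_x(v)\le N_x(w)-\beta(x)^\top(w-v)=1-\beta(x)^\top(w-v),
\]
and hence $0\le w_z-v_z\le1/b_0$.

Finally, suppose two consecutive values among the sorted $w_z$ are $u_0$ and $u_0+1/b_0+t$, with $t>0$. Let $H=\{z:w_z>u_0\}$, and let $\beta_H$ and $\kappa_H$ be the sums of $\beta_z(x)$ and $\kappa_{z,x}$ over $H$. Apply the nondecreasing $1$-Lipschitz map
\[
u\mapsto u+t\beta_H-\min\{t,(u-u_0)_+\}
\]
to $W$. It changes both $w_z$ and $v_z$ by $t(\beta_H-\One{z\in H})$. The minima of $w$ and $v$ are attained outside $H$ before and after the change. So $N_x(w)$ and $N_x(v)$ are unchanged. The conditional mean changes by $t(\beta_H-\kappa_H)\le0$, and the conditional variance does not increase. After at most $K-1$ such steps, $\max w-\min w\le(K-1)/b_0$. Since $\min w\le N_x(w)=1\le\max w$, the resulting $W'$ has $|W'|\le C_0$.

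This proves the first claim. If $\E_PW=\theta$, then both conditional means equal $\vartheta(X)$. The pointwise reductions in Cases~1 and~3 then changed nothing almost surely. No other operation increased the conditional variance, which proves the second claim.

\paragraph{Step 2: separation.}
Let $\mathcal C\subset L^2(P_O)\times\R$ consist of the pairs $(h,t)$ such that $h$ is bounded and some $Q\in\RP$ has $Q_O=hP_O$ and $Q(Y=\infty)\ge t$. This set is convex and contains $(1,\theta)$. By Lemma~\ref{lem:compact}, its closure excludes $(1,\theta+\eta)$ for each $\eta>0$. A strictly separating hyperplane cannot be vertical, since $(1,\theta)\in\mathcal C$. So there is $V\in L^2(P_O)$ with
\[
t\le\theta+\eta+\E_P[V(h-1)]\qquad\text{on }\mathcal C.
\]
Then $\theta+\eta+V-\E_PV$ is a weak certificate. Step~1 gives $t\le\theta+\eta+C_0\|h-1\|$ on $\mathcal C$. Letting $\eta\to0$ shows that $\sigma_P\le C_0$.

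The set $\mathcal C$ is disjoint from the open convex cone $\{t-\theta>\sigma_P\|h-1\|\}$, and it contains the apex. So some nonzero functional $s(t-\theta)-\E_P[V(h-1)]$ is nonpositive on $\mathcal C$ and nonnegative on the cone. The latter property gives $\|V\|\le s\sigma_P$. Thus $s>0$, and we may take $s=1$. Now $\theta+V-\E_PV$ is a weak certificate with mean $\theta$ and variance at most $\sigma_P^2$. Step~1 turns it into a certificate $W$ with the same two properties.

\paragraph{Step 3: centering at atoms.}
For $x\in\X_0$ and $\kappa_{z,x}>0$, add $\vartheta(x)-\E_P[W\mid X=x,Z=z]$ to $W(x,z,\cdot,\cdot)$. If $\kappa_{z,x}=0$, set $W(x,z,\cdot,\cdot)=\vartheta(x)$. Here $N_x(w)=\sum_z\kappa_{z,x}w_z$, so \eqref{eq:cert} is preserved. The mean is unchanged and the variance does not increase. This gives (iii), and (ii) follows from \eqref{eq:cs}. \qed

\section{Proofs of theorems}

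\subsection{Proof of Lemma~\ref{lem:transfer}}

First suppose $Q(Y=\infty)=0$. Let $s=1-\sum_zb_z$, and define probability vectors $k^j(x)$ by $k^j_z(x)=b_z(x)+s(x)\One{z=j}$. By (Q2), we can generate $Q$ as follows. Draw $(X,Y)$. Then draw $J=j$ with probability
\[
\{Q(Z=j\mid X,Y)-b_j(X)\}/s(X),
\]
taking $J=1$ if $s(X)=0$. Draw $Z\sim k^J(X)$, and finally draw $R$ from its conditional law given $(X,Z,Y)$. Given $(X,J)$, the variable $Z$ is independent of $Y$, and its law dominates $b(X)$. Choose a Borel map $j(x,u)$ such that $j(x,U)$ has the law of $J\mid X=x$ for uniform $U$.

Partition the complement of the atoms of $Q_X$ into finitely many Borel cells of mass at most $\eps$. Attach an independent uniform variable $U_D$ to each cell $D$. Let $Q^U$ have feature law $Q_X$. Its conditional law given $X=x$ is that of $Q$ if $x$ is an atom, and that of $Q$ given $X=x$ and $J=j(x,U_D)$ if $x\in D$. By (Q2), (Q3) and the previous paragraph, $Q^U\in\Pb$ for every value of $U=(U_D)_D$.

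Condition on features $X_1,\dots,X_{n+1}$ of which no two share a cell. The average of $(Q^U)^{n+1}$ over $U$ then has the same conditional law as $Q^{n+1}$. So the two laws are within total variation distance $\binom{n+1}2\eps$. The algorithm covers under each $Q^U$. Letting $\eps\to0$ shows that it covers under $Q$.

For general $Q$, replace each infinite outcome by an independent $\operatorname{Unif}[-T,T]$ variable. This preserves (Q1)--(Q3) and $Q_O$. Therefore
\[
\mathbb P_Q\{Y_{n+1}\notin\Ch(X_{n+1}),\Ev^c\}\le\alpha+\E_Q\big[\min\{1,\Leb(\Ch(X_{n+1}))/(2T)\};\Ev^c\big].
\]
The last term tends to zero as $T\to\infty$, by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:index}}

We suppress $x$.

(a) Take $Q\in\Q_P$. Conditionally on $X=x$, let $F$ be the law of $Y$, and let $G_z=Q(Z=z,Y\in\cdot\mid X=x)$. Then $G_z\ge\beta_zF$ and $G_z\ge g_z\,dy$. Let $f$ and $G_z'$ be the densities of their absolutely continuous parts on $\R$. We have $G_z'\ge\max\{g_z,\beta_zf\}$ and $\sum_zG_z'=f$. Also,
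\[
\int(g_z-\beta_zf)_+\le\int(G_z'-\beta_zf)\le(G_z-\beta_zF)(\Rb)=\kappa_z-\beta_z .
\]
So $f$ satisfies \eqref{eq:program}, and $\int f\le Q(Y\ne\infty\mid X=x)$.

Conversely, let $f$ be feasible. As the infimum is at most one and $f_x$ is feasible, we may assume $\int f\le1$. Put
\[
F=f\,dy+\Big(1-\int f\Big)\delta_\infty,\qquad G_z^0=\beta_zF+(g_z-\beta_zf)_+\,dy,\qquad H=F-\sum_zG_z^0 .
\]
By \eqref{eq:program}, $H\ge0$ and $d_z=\kappa_z-G^0_z(\Rb)\ge0$. Moreover, $\sum_zd_z=H(\Rb)$. Let $G_z=G_z^0+d_zH/H(\Rb)$, with $0/0=0$. These measures sum to $F$, have masses $\kappa_z$, and dominate both $\beta_zF$ and $g_z\,dy$. Assign $R=1$ to the part $g_z\,dy$ and $R=0$ to the rest. This conditional law has the required observed law, respects the floor $\beta$, and puts mass $\int f$ on $\R$.

The feasible pairs $(x,f)$ with $\int f\le1$ form a Borel subset of $\X\times L^1(\R)$. A Borel minimization problem of this kind has universally measurable $\eps$-optimal selectors \citep[Proposition~7.50]{bs}. Applying the construction to such a selector gives a member of $\Q_P$. Now \eqref{eq:paste} proves (a).

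(b) Every feasible $f$ dominates $\sum_zg_z$, and this sum is feasible when $\beta=0$. The envelope $i=i_{P,x}$ is always feasible, since $\max\{g_z,\beta_zi\}\le\kappa_zi$ and
\begin{equation}\label{eq:slack}
\int(g_z-\beta_zi)_+\le(\kappa_z-\beta_z)\pi_z .
\end{equation}
When $\beta=\kappa$, the second constraint in \eqref{eq:program} forces $f\ge i$.

(c) Let $f_1=\sum_z\max\{g_z,\beta_zi\}$. Then $f_1\le i$, with strict inequality wherever the $q_z$ are not all equal. The function $f=(1-\eps)i+\eps f_1$ lies between $f_1$ and $i$, so it satisfies the first constraint. By \eqref{eq:slack}, the second constraint is strict at $i$, so it holds at $f$ for small $\eps>0$. Finally, $\int f<\int i$. \qed

\subsection{Proof of Theorem~\ref{thm:impos}}

(i) Let $\phi(x)=\mathbb P_P\{\Leb(\Ch(x))=\infty\}$. Lemma~\ref{lem:transfer} applied to $Q^\star$ gives $\E_P[(1-\phi(X))\vartheta(X)]\le\alpha$. Hence $p(\A,P)\ge u_P$. Next let
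\[
c(x,y)=\mathbb P_P\{y\in\Ch(x),\ \Leb(\Ch(x))<\infty\}.
\]
Then $|c|=L(\A,P)$. The lemma gives $\E_Qc\ge1-\alpha-p(\A,P)$ for every $Q\in\Q_P$, which proves the length bound.

(ii) Take $Q\in\Q$ with $Q(Y=\infty)\ge\alpha$ and $\KL(Q_O\|P_O)<\infty$. For $\eps\in(0,1)$, let $Q^\eps=(1-\eps)Q+\eps Q(\cdot\mid Y=\infty)$. Its density with respect to $Q$ is a positive function of $Y$, so $Q^\eps\in\Q$. By \eqref{eq:key}, every valid algorithm has $\mathbb P_{Q^\eps}(\Ev)\ge\eps(1-\alpha)$.

Put $I_\eps=\KL(Q_O^\eps\|P_O)$. Since $Q_O^\eps\le Q_O/\alpha$, dominated convergence shows that $I_\eps$ is finite and tends to $\KL(Q_O\|P_O)$ as $\eps\to0$. Fix $\eta>0$. Under $Q^\eps$, the log-likelihood ratio of $O_1,\dots,O_{n+1}$ is at most $(n+1)(I_\eps+\eta)$ with probability tending to one. Therefore
\[
p^*_{n,\alpha}(P)\ge\{\eps(1-\alpha)-o(1)\}\,e^{-(n+1)(I_\eps+\eta)} .
\]
Let $n\to\infty$, then let $\eta,\eps\to0$, and optimize over $Q$.

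(iii) Assume $P(R=0)>0$. Let $Q$ draw $(X,Z)$ from $P(\cdot\mid R=0)$ and set $R=0$ and $Y=\infty$. Then $Q\in\Q$ and $P_O\ge P(R=0)\,Q_O$. By \eqref{eq:key}, $\mathbb P_Q(\Ev)\ge1-\alpha$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\paragraph{Coverage.}
Suppose the data come from $Q\in\Pb$. If $d(\widehat P_n,Q_O)\le\eps_n$, the miscoverage given the sample is $1-\E_Q\hat c\le\alpha-\delta_n$. By \eqref{eq:vc}, the total miscoverage is at most $\alpha$.

\paragraph{Two facts.}
Let $\mathcal D_n=\{d(\widehat P_n,P_O)\le\eps_n\}$.

(F1) \emph{A candidate with $\cov(c)>1-\alpha$ is accepted on $\mathcal D_n$ for all large $n$.} Otherwise, along a subsequence, there are $Q_n\in\Pb$ with $d((Q_n)_O,P_O)\le2\eps_n$ and $\E_{Q_n}c<1-\alpha+\delta_n$. Lemma~\ref{lem:compact} then gives $Q\in\Q_P$ with $\E_Qc\le1-\alpha$, a contradiction.

(F2) \emph{If continuous functions $c^k$ increase to $c$ and $\cov(c)>t$, then $\cov(c^k)>t$ for some $k$.} The open sets $\{Q:\E_Qc^k>t\}$ increase and cover the compact set $\Q_P$. So one of them contains $\Q_P$, and the infimum defining $\cov(c^k)$ is attained.

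Each candidate has one empirical criterion, from line~2 or line~3 according to whether it is finite. Let $\Delta_n$ be the largest absolute difference between a criterion and its expectation, over $j\le N$. The $j$th criterion is an average of variables in $[0,2j]$. Hence $\E_P\Delta_n^2\le N^3/n\to0$.

\paragraph{The limit $u_P$.}
Fix $\eta\in(0,1)$, and take a feasible $\phi$ with $\E_P\phi<u_P+\eta$. Approximate $\eta+(1-\eta)\phi$ in $L^1(P_X)$ by a continuous $\phi':\Xb\to[0,1]$. We can arrange that $\E_P[(1-\phi')\vartheta]<\alpha$ and $\E_P\phi'<u_P+2\eta$. The functions $\phi'+(1-\phi')\chi_k$ increase to
\[
c(x,y)=1-(1-\phi'(x))\One{y=\infty},
\]
and $\cov(c)>1-\alpha$ by \eqref{eq:paste}. By (F2) and uniform density, some candidate $c'$ has $\cov(c')>1-\alpha$ and $\E_Pc'(X,\infty)<u_P+2\eta$.

The output is infinite exactly when $\hat c(X_{n+1},\infty)>U$. So (F1) and the selection rule give $p(\A_n,P)\le u_P+2\eta+2\E_P\Delta_n+\delta_n$ for large $n$. With Theorem~\ref{thm:impos}(i), this proves $p(\A_n,P)\to u_P$.

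\paragraph{Length.}
From now on, let $\Gs>1-\alpha$. Applying (F2) to $\chi_k$ shows that $\ell_P$ is finite on $(-\infty,\Gs)$. It is convex because $\cov$ is concave, so it is continuous at $1-\alpha$. Theorem~\ref{thm:impos}(i) now gives $\liminf_nL(\A_n,P)\ge\ell_P(1-\alpha)$.

By continuity, there is $c$ with $c(\cdot,\infty)=0$, $\cov(c)>1-\alpha$ and $|c|<\ell_P(1-\alpha)+\eta$. By the Vitali--Carath\'eodory theorem, an integrable function has lower semicontinuous majorants with arbitrarily close integral. We may thus take $c$ to be lower semicontinuous on $\Xb\times\R$, with values in $[0,1]$. It is then an increasing limit of compactly supported continuous functions. By (F2) and density, some finite candidate $c'$ satisfies the same two strict inequalities. Every output of finite length lies in $[-N,N]$. So (F1) gives, for large $n$,
\[
L(\A_n,P)\le\ell_P(1-\alpha)+\eta+2\E_P\Delta_n+2N\delta_n .
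\]
The last two terms tend to zero.

\paragraph{Exponent.}
If $I_P$ were zero, Pinsker's inequality and Lemma~\ref{lem:compact} would give $Q\in\Q_P$ with $Q(Y=\infty)\ge\alpha$. So $I_P>0$.

Enumerate the endpoints allowed in $\mathcal B_P$. Let $\Pi_k$ be the grid that cuts each axis at the first $k$ of them, with each cut point forming an interval of its own. Every box in $\mathcal B_P$ is a union of cells of $\Pi_k$ for large $k$. Let $S_k$ be the closure of the set of cell-probability vectors of $Q_O$, over $Q\in\Pb$ with $Q(|Y|\ge k)\ge\alpha-1/k$. Let $I_k$ be the least divergence of a member of $S_k$ from the cell-probability vector of $P_O$.

Fix $k$ and let $n$ be large. On $\Ev$, the candidate $\chi_k$ was rejected. So the empirical cell frequencies are within $\eps_n$ of $S_k$ in each coordinate. There are at most $(n+1)^{|\Pi_k|}$ frequency vectors, and one with divergence $D$ has probability at most $e^{-nD}$. Since the divergence is lower semicontinuous on the compact simplex,
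\[
\limsup_nn^{-1}\log p(\A_n,P)\le-I_k .
\]

It remains to show that $I:=\sup_kI_k\ge I_P$. Assume $I<\infty$. Write a minimizer for $I_k$ as the cell-probability vector of $h_kP_O$, with $h_k$ constant on cells. Then $\E_P[h_k\log h_k]\le I$, so the $h_k$ are uniformly integrable. A subsequence converges weakly in $L^1(P_O)$ to a density $h$. By convexity and lower semicontinuity, $\E_P[h\log h]\le I$.

Choose $Q_k\in\Pb$ with $Q_k(|Y|\ge k)\ge\alpha-1/k$ whose cell probabilities are within $\ell^1$ distance $1/k$ of those of $h_kP_O$. Lemma~\ref{lem:compact} applies with $\nu=hP_O$ and gives a weak limit $Q\in\Q$ with $Q_O=\nu$. Every closed set $\{|Y|\ge T\}\cup\{Y=\infty\}$ has $Q$-probability at least $\alpha$. Hence $Q(Y=\infty)\ge\alpha$, and $I_P\le I$. Theorem~\ref{thm:impos}(ii) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

Apply the construction in the proof of Proposition~\ref{prop:index}(a) with $\kappa$ in place of $\beta$ and with $f=i_{P,x}$. It gives a law $Q$ with $Z\indep Y\mid X$ and $Q_O=P_O$, whose conditional outcome law on $\R$ is $i_{P,x}\,dy$. Every law with those two properties has a conditional outcome law that dominates $i_{P,x}\,dy$. If the propensity is known or $P_X$ is discrete, then $\beta=\kappa$ almost surely, and these laws form exactly $\Q_P$. This proves the second assertion.

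The first assertion follows the argument for Theorem~B.1 of \citet{ldt}. Replace $\infty$ in $Q$ by a $\operatorname{Unif}[-T,T]$ variable and let $T\to\infty$. This shows that the inclusion probability of any valid oracle with finite expected length is feasible in \eqref{eq:oracle}. Conversely, given a feasible Borel $c$, an oracle can return $\{y:c(x,y)>U\}$ when it receives $P_O$, and $\R$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}}

Write $\sigma=\sigma_P$ and $\rho=\rho_P$. The bounds on $\sigma$ are in Lemma~\ref{lem:cert}. By elementary calculus, the function of $\tau$ in the theorem equals both
\begin{equation}\label{eq:dual}
\sup_{v>\max\{\tau,0\}}(v-\tau)e^{-v}\qquad\text{and}\qquad\inf_{0<\zeta<1}\zeta^{-1}e^{-1-\zeta\tau}.
\end{equation}

\paragraph{Lower bound.}
Fix $v>\max\{\tau,0\}$. Choose $Q$ and $h$ as in the definition of $\sigma$, with ratio $s$ so close to $\sigma$ that $vs>\tau\sigma$. Put
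\[
\eps=\frac{v}{\|h-1\|\sqrt{n\log n}},\qquad Q^\eps=(1-\eps)Q^\star+\eps Q,\qquad M=\prod_{i=1}^n\{1+\eps(h(O_i)-1)\}.
\]
Then $Q^\eps\in\Q$, and $M$ is the likelihood ratio of the sample under $Q^\eps$ and $P$.

For $\A\in\Omega_{n,\alpha_n}$, let $\Phi=\mathbb P_P(\Ev\mid O_1,\dots,O_n)$ and $p=\E_P\Phi$. We have $Q^\eps(X\in dx,Y=\infty)\le(\rho+\eps\|h\|_\infty)P_X(dx)$. So \eqref{eq:key} gives
\[
(\rho+o(1))\,\E_P[M\Phi]\ge Q^\eps(Y=\infty)-\alpha_n=\frac{vs-\tau\sigma}{\sqrt{n\log n}} .
\]
Take $m=(\log n)/v$. As $0\le\Phi\le1$, H\"older's inequality gives $\E_P[M\Phi]\le(\E_PM^m)^{1/m}p^{1-1/m}$. Since $h$ is bounded and $m\eps\to0$,
\[
(\E_PM^m)^{1/m}\le\big(\E_Pe^{m\eps(h-1)}\big)^{n/m}=\exp\big\{\tfrac12nm\eps^2\|h-1\|^2+O(nm^2\eps^3)\big\}=e^{v/2+o(1)} .
\]
Thus, uniformly in $\A$,
\[
p^{1-1/m}\ge D_n:=\frac{(e^{-v/2}+o(1))(vs-\tau\sigma)}{\rho\sqrt{n\log n}} .
\]
It follows that $p\ge D_n\cdot D_n^{1/(m-1)}$, and $D_n^{1/(m-1)}\to e^{-v/2}$. Hence
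\[
\liminf_n\sqrt{n\log n}\,p^*_{n,\alpha_n}(P)\ge e^{-v}(vs-\tau\sigma)/\rho .
\]
Let $s\to\sigma$ and use the first expression in \eqref{eq:dual}.

\paragraph{Upper bound.}
Let $\A$ be Algorithm~\ref{alg:betting}. Under $P$, no observation is recoded with probability at least $1-1/n$. For the data before recoding, line~2 returns $\R$ with probability at most $1/n$, and the product in line~3 has mean one. Therefore
\[
p(\A,P)\le\frac2n+\omega_nP_X(A)=\frac2n+\frac{1+\eta}{1-\eta}\cdot\frac{e^{-1-\zeta\tau}}{\zeta}\cdot\frac{\sigma}{\rho\sqrt{n\log n}} .
\]
By \eqref{eq:dual}, it suffices to show that $\A\in\Omega_{n,\alpha_n}$ for large $n$, for each fixed $\eta$ and $\zeta$. All error terms below are uniform over the true law in $\Pb$.

Take any such law. Let $Q$ be its image after setting $Y=\infty$ and $R=0$ whenever $|Y|>T_n$. The recoded data are a sample from $Q_O$, and $Z\indep Y\mid X$ still holds under $Q$. Suppose the means of some function in $\mathcal G$ under $Q_O$ and $P_O$ differ by more than $2r_n$. Then line~2 returns $\R$ with probability at least $1-1/n$, and the miscoverage is at most $1/n\le\alpha_n$. We may thus assume that all these differences are at most $2r_n$.

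Let $\widetilde Q$ be obtained from $Q$ by replacing its propensity $\kappa^Q_{z,x}$ with $\kappa_{z,x}$ at each $x\in\X_0$. This is well defined for large $n$, because $\kappa_{z,x}>0$ then implies $Q(X=x,Z=z)>0$. We have $\widetilde Q\in\RP$, and $(X,Y)$ has the same law under $Q$ and $\widetilde Q$. By Lemma~\ref{lem:cert}(iii), for $x\in\X_0$,
\[
\E_{\widetilde Q}[W\mid x]-\E_Q[W\mid x]=\sum_z(\kappa_{z,x}-\kappa^Q_{z,x})\{\E_Q[W\mid x,z]-\vartheta(x)\}=O(r_n^2).
\]
Also $\E_Q[W\One{X\in A}]\ge\mu$ for large $n$, since the corresponding mean under $P$ exceeds $\mu$. Put $\bar\Psi=\E_Q\Psi$. By Lemma~\ref{lem:cert}(i) applied to $\widetilde Q$, the miscoverage is at most
\[
\E_Q\big[(1-\bar\Psi\One{X\in A})\One{Y=\infty}\big]\le\E_QW-\mu\bar\Psi+O(r_n^2).
\]
Let $\xi_i=W(O_i')-\theta$ and $t=n\lambda\,\E_Q\xi_1$, so that $t=O(\log n)$. We have $n\lambda(\alpha_n-\theta)=\zeta\tau$ and $n\lambda r_n^2\to0$. It is therefore enough to prove that, for large $n$,
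\begin{equation}\label{eq:goal}
n\lambda\mu\bar\Psi\ge t-\zeta\tau+\log(1+\eta/2).
\end{equation}
We use only that the $\xi_i$ are i.i.d.\ and uniformly bounded, with mean $O(r_n)$ and second moment $\sigma^2+O(r_n)$.

First let $t\le t_1:=\frac14(1-\zeta^2)\log n$. Write $M=\prod_i(1+\lambda\xi_i)$, so that $\E_QM=(1+t/n)^n=e^{t+o(1)}$. Under the tilted law with density $M/\E_QM$, the $\xi_i$ are still i.i.d. The expansion $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ shows that the tilted mean of $\log M$ is
\[
t+\tfrac12\zeta^2\log n+o(1)\le\tfrac14(1+\zeta^2)\log n+o(1).
\]
Its tilted variance is $O(\log n)$, while $\log(1/\omega_n)\ge\frac12\log n$ for large $n$. By Chebyshev's inequality, the event $\{\omega_nM\le1\}$ has tilted probability $1-o(1)$. Hence
\[
\bar\Psi\ge\omega_n\E_Q[M;\ \omega_nM\le1]=(1-o(1))\,\omega_ne^t .
\]
So $n\lambda\mu\bar\Psi\ge(1+\eta/2)e^{t-\zeta\tau-1}$ for large $n$. The inequality $e^{u-1}\ge u$ now gives \eqref{eq:goal}.

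If $t>t_1$, subtract $(t-t_1)/(n\lambda)=O(r_n)$ from every $\xi_i$. This can only decrease $\Psi$, and it preserves the moment conditions. The previous case gives $n\lambda\mu\bar\Psi\ge e^{-\zeta\tau-1}n^{(1-\zeta^2)/4}$. As $t=O(\log n)$, this again implies \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:sigma}}

In the first case, $1-R$ is a certificate with mean $\theta$ and variance $\theta(1-\theta)$. The claim follows from \eqref{eq:cs} and the lower bound on $\sigma_P$.

In the second case, $\beta=\kappa$ almost surely, so $N_x(w)=\sum_z\kappa_{z,x}w_z$. Let $a$ be an optimal randomized policy. For $\psi_a$ we have $N_x(w)=1$ and $N_x(v)=1-\sum_za_z=0$. Its mean is $\theta$, so $\Var_P\psi_a\ge\sigma_P^2$ by \eqref{eq:cs}.

Conversely, the certificate $W$ built in Appendix~\ref{app:cert} has $N_x(w)=1$ almost surely. Put $a_z=\kappa_{z,x}(w_z-v_z)$. By \eqref{eq:cert}, $a_z\ge0$ and $\sum_za_z\le1$. Moreover,
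\[
1-\gamma_P(x)=\E_P[W\mid X=x]=1-\int\sum_za_z(x,y)\,q_{z,x}(y)\,dy .
\]
Thus $a$ is an optimal randomized policy at almost every point with $i_{P,x}(y)>0$. Its values elsewhere are irrelevant under $P$ and can be redefined. Finally, $\psi_a=W-\E_P[W\mid X,Z]+\E_P[W\mid X]$ almost surely. Hence $\Var_P\psi_a\le\Var_PW=\sigma_P^2$. \qed

\end{document}
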